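# Two Timescales Are Enough: Sharp Limits of Memory-Induced Cooling

Claude

*Autonomous unpublished manuscript*

## Abstract

A slow momentum buffer inflates the weight norms of normalized networks, and recent experiments attribute much of AdEMAMix's advantage to the annealing that results. The supporting theory models gradients as uncorrelated inputs, so it does not determine whether the loss improves, or by how much. We answer both questions for the nonlinear dynamics in which the inputs are stochastic gradients of a scale-invariant loss. Let $n$ be the shorter of the training horizon and the optimizer's longest timescale. At a constant learning rate, a single momentum buffer cannot improve on an average error of order $n^{-1/2}$, unless the initial norm dominates. Adding a slow buffer to the current gradient gives $n^{-2/3}$ near every minimum with quadratic growth, and $n^{-3/4}$ near every smooth manifold of such minima with noise along it. Both exponents are optimal: no nonnegative combination of exponential moving averages improves either one, however many timescales it uses.

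## 1 Introduction

Normalization makes a loss insensitive to the norm of its weights, but the norm still divides the step size. An optimizer that grows the norm therefore anneals itself. For SGD, this gives a squared gradient norm of order $T^{-1/2}$, up to logarithms, at a constant learning rate (LR) (Arora et al., 2019). With a weight-decay (WD) timescale $\tau$, the corresponding long-run bound is $\tau^{-1/2}$ (Li et al., 2022).

Graldi, Orvieto and Koloskova (2026a) found that the slow exponential moving average (EMA) in AdEMAMix (Pagliardini et al., 2025) greatly strengthens this effect. In their constant-rate language-model runs, giving AdamW the norms of AdEMAMix closes most of the loss gap. Their memory model predicts the norm from inputs that do not respond to the loss, and they assess the resulting schedule through a surrogate bound. In training, however, the gradient pushes back on each displacement, and the buffer remembers the push. This leaves the main question open:

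> *How far can optimizer memory lower the loss at a constant learning rate, and how many timescales does it need?*

We determine the answer up to constant factors. The table gives the average error, with $n=\min\{T,\tau\}$ and slow amplitude $\alpha=n^\nu$. The lower bounds apply when the optimizer sets the norm, rather than the initialization.

| Memory | Isolated minimum | Straight valley of minima |
|---|---|---|
| One EMA, any constant retention | $\gtrsim n^{-1/2}$ | $\gtrsim n^{-1/2}$ |
| Current gradient plus one slow EMA | $\asymp \alpha^{-1/2}n^{-1/2}$ for $\nu\le\frac13$ | $\asymp \alpha^{-1}n^{-1/2}$ for $\nu\le\frac14$ |
| Best over any number of timescales | $\asymp n^{-2/3}$ | $\asymp n^{-3/4}$ |

**Our Contributions.**

- **Cooling with feedback from the loss.** A pathwise identity shows that the slow buffer always pushes the weights outward. From it we derive the exponents $2/3$ and $3/4$, including for curved valleys. We prove that the iterates stay near the minimum, and we also give a global bound for every smooth nonconvex loss.
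- **Optimality of two timescales.** We prove matching lower bounds for a class of linear optimizers that contains all nonnegative EMA mixtures.
- **A separation from ordinary momentum.** One EMA cannot improve the exponent $1/2$, even when it makes the weights rotate much more slowly.

Earlier work and the origins of our tools are reviewed in App. A.

## 2 Background: Optimizer Memory and Scale-Invariant Losses

### 2.1 Inputs and Updates

Let $L:\mathbb R^d\setminus\{0\}\to\mathbb R$ be $C^3$ and invariant under positive rescaling. Write $R_t=\|x_t\|$, $\hat x_t=x_t/R_t$ and $g_t=\nabla L(\hat x_t)$. If $x_t=0$, take any fixed unit vector as $\hat x_t$. From a fixed $x_0\ne0$, the weights follow
$$x_{t+1}=\delta x_t-\eta u_t,$$
with constant LR $\eta>0$ and WD factor $\delta\in(0,1]$. The update $u_t$ is built from inputs $a_0,\dots,a_t$. We write $\mathbb E_t$ for expectation given the history before $a_t$ is drawn.

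**Assumption 2.1 (Tangent Stochastic Gradients).** The inputs are $a_t=g_t+\xi_t$, with
$$\langle a_t,\hat x_t\rangle=0,\qquad \mathbb E_t\xi_t=0,\qquad \|a_t\|\le G,\qquad \mathbb E_t\|\xi_t\|^2\ge\sigma^2>0 .$$

This assumption holds throughout. The main example is a minibatch gradient multiplied by $R_t$. As in Graldi et al. (2026a), the input scale is independent of the radius, which models Adam's normalization.

**Definition 2.2 (Two-Timescale Update).** Fix $\nu\in(0,1]$ and $40\le t_0\le\tau\le\infty$, with $t_0$ finite. Set
$$\delta=1-1/\tau,\qquad \tau_t=\min\{t+t_0,\tau\},\qquad \beta_t=1-2/\tau_t,\qquad \alpha_t=\tau_t^{\nu},$$
$$m_0=0,\qquad m_{t+1}=\beta_tm_t+(1-\beta_t)a_t,\qquad u_t=a_t+\alpha_tm_{t+1}.$$

This is the AdEMAMix numerator with fast retention zero and a warmed-up slow channel. It does not use the horizon $T$. The choice $\tau=\infty$ switches off weight decay.

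### 2.2 Minima and Average Error

**Definition 2.3 (Minima and Valleys).** A nonempty compact subset $\mathcal M$ of the unit sphere is a *minimum* if $L=L^\star$ on $\mathcal M$ and, for some $\mu,\bar\theta>0$,
$$L(\hat x)-L^\star\ge\mu\operatorname{dist}(\hat x,\mathcal M)^2\quad\text{whenever }\operatorname{dist}(\hat x,\mathcal M)\le\bar\theta .$$
Write $\theta_t=\operatorname{dist}(\hat x_t,\mathcal M)$.

- $\mathcal M$ is *isolated* if it is a single point.
- $\mathcal M$ is a *valley* if it is a smooth submanifold without boundary and $\mathbb E_t\|\Pi(x_t)\xi_t\|^2\ge\sigma^2/2$ whenever $\theta_t\le\bar\theta$. Here $\Pi(x)$ projects onto the tangent space of $\mathcal M$ at the point nearest to $\hat x$.
- A valley is *straight* if it is the unit sphere of a subspace and the noise orthogonal to that subspace also has conditional variance at least $\sigma^2/2$ whenever $\theta_t\le\bar\theta$.

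For example, $L(x)=\hat x^\top H\hat x$ with $0\ne H\succeq0$ and $\dim\ker H\ge2$ has a straight valley under isotropic tangent noise.

We measure the average error
$$\mathcal E_T=\frac1T\sum_{t<T}\theta_t^2,\qquad\text{and write } n=\min\{T,\tau\}.$$
The excess loss $\Delta_t=L(x_t)-L^\star$ is comparable to $\theta_t^2$ near $\mathcal M$. It is comparable everywhere if $\mathcal M$ is the set of global minimizers. Positive constants $c,C$ may depend on $L,\mathcal M,\bar\theta,G,\sigma,\nu$, but never on $T$ or $\tau$.

## 3 The Puzzle: Slow Rotation Need Not Mean Low Loss

Without memory, the noise floor is proportional to the rotation per step. It is tempting to read slow rotation as low loss for other optimizers too.

Consider the uncorrelated-input formulas of Graldi et al. (2026a, Secs. 4.2–4.3). For a slow buffer with timescale of order $\tau$ and amplitude $1\le\alpha\le\sqrt\tau$, they give a relative update of order $1/(\alpha\sqrt\tau)$. This falls all the way to $1/\tau$. They also give $1/\tau$ for a *single* EMA with retention $\beta=\delta$.

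Rotation alone therefore explains neither why a second timescale is needed nor why its amplitude should be moderate. Both explanations require the feedback from the loss.

## 4 Cooling with Feedback from the Loss

### 4.1 The Slow Buffer Always Points Outward

In this subsection we divide $x_t$ by $\eta$, so that $\eta=1$. With $\tau_{-1}=\tau_0$, define
$$p_t=-\alpha_{t-1}m_t,\qquad k_t=2\tau_t^{\nu-1},\qquad b_t=\beta_t\frac{\alpha_t}{\alpha_{t-1}},\qquad \varrho_t=b_t\frac{k_{t-1}}{k_t}.$$
Definition 2.2 becomes
$$p_{t+1}=b_tp_t-k_ta_t,\qquad x_{t+1}=\delta x_t+w_t,\qquad w_t=p_{t+1}-a_t .$$
Since $\varrho_t=(\tau_t-2)/\tau_{t-1}$, we have
$$1-2/\tau_t\le b_t\le\varrho_t\le1-1/\tau_t\le\delta. \tag{4.1}$$

**Lemma 4.1 (Outward Identity).** Let $J_t=\|p_t\|^2/(2k_{t-1})$ and $D_t=\langle x_t,p_t\rangle-J_t$. For every sequence of tangent inputs,
$$D_{t+1}=\delta b_tD_t+b_t(\delta-\varrho_t)J_t+\|p_{t+1}\|^2+\tfrac12k_t\|a_t\|^2. \tag{4.2}$$
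Consequently $\langle x_t,p_t\rangle\ge J_t\ge0$ and $R_{t+1}\ge\delta R_t$. For $t\ge t_0$, let $I_t$ be the set of integers in $[t-\tau_t/2,\,t-\tau_t/4]$. Then
$$R_t^2\ge c\,\tau_t\sum_{u\in I_t}\big(k_t\|a_u\|^2+\|p_{u+1}\|^2\big). \tag{4.3}$$

The proof is in App. C.1. The first term in (4.3) survives any feedback and yields a radius of order at least $\sqrt{\alpha\tau}$. The second becomes large when noise accumulates in directions where the loss does not oppose it. It then yields $\alpha\sqrt\tau$, the value predicted by the uncorrelated-input model.

### 4.2 Two Timescales Lower the Loss by a Polynomial Factor

**Theorem 4.2 (Cooling Rates).** Let $\mathcal M$ be a minimum and $0<\nu\le1/3$. Suppose that $\theta_0$ is small enough and $t_0$ is large enough, with thresholds independent of $T$ and $\tau$. Run Definition 2.2 with $\tau\ge t_0^2$ and $\eta=\|x_0\|\,t_0^{-(1+\nu)/2}$.

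There is an event $\mathcal G$ of probability at least $1-\exp(-t_0^{1/13})$, and a constant $C$ that may depend on $t_0$, such that the following hold for every $T\le\exp(\tau^{1/13})$.

1. On $\mathcal G$ we have $\theta_t\le\bar\theta$ for all $t\le T$. Moreover, $\mathbb E[\mathcal E_T\mathbf 1_{\mathcal G}]\le C\,n^{-(1+\nu)/2}$.
2. If $\mathcal M$ is a valley and $\nu\le1/4$, then $\mathbb E[\mathcal E_T\mathbf 1_{\mathcal G}]\le C\,n^{-1/2-\nu}$.

Without weight decay, one run at a fixed LR thus achieves $T^{-2/3}$ with $\nu=1/3$, at all horizons. In a valley it achieves $T^{-3/4}$ with $\nu=1/4$.

The proof (Apps. C.2–C.3) bounds the error by two terms:
$$\frac{\eta}{R_t}+\frac{\alpha_t}{\tau_t}. \tag{4.4}$$
The first is the usual noise floor of a memoryless optimizer at radius $R_t$. The second is the noise that the slow buffer injects. Balancing them against the two radius laws gives $\alpha=\tau^{1/3}$ and $\alpha=\tau^{1/4}$.

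A long-run version needs no assumption on the landscape beyond smoothness.

**Theorem 4.3 (Global Gradient Floor).** Run Definition 2.2 with $0<\nu\le1/3$, any $x_0\ne0$, any $\eta>0$, and finite $\tau\ge C$. Let $\omega_t=\min\{\eta/R_t,\ \tau^{-(1+\nu)/2}\}$. Then
$$\limsup_{T\to\infty}\frac{\mathbb E\sum_{t<T}\omega_t\|g_t\|^2}{\mathbb E\sum_{t<T}\omega_t}\le C\,\tau^{-(1+\nu)/2}.$$

The weights are the effective step sizes, capped at the scale given by (4.3). The proof is in App. C.4.

> **Takeaway.** Memory-induced norm growth does lower the loss. The gain is a factor $\sqrt\alpha$ near any minimum with quadratic growth, and a factor $\alpha$ along a noisy valley.

## 5 The Limits of Cooling

### 5.1 More Timescales Do Not Cool Further

A linear optimizer with deterministic coefficients can be unrolled as
$$x_t=\delta^tx_0-\sum_{r=1}^tK_t(r)\,a_{t-r}.$$
Here $K_t(r)$ is the total weight in $x_t$ of the input of age $r$.

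**Definition 5.1 (Admissible Memory).** The optimizer is *admissible*, with timescale $\tau$ and constant $B$, if for all $T/2\le t<T$,
$$|K_t(r)|\le B\,\frac r\ell\,e^{-r/\tau}|K_t(\ell)|\quad\text{for }1\le\ell\le\tfrac12\min\{t,\tau\},\ \ \ell\le r\le t, \tag{5.1}$$
$$\delta^t\|x_0\|\le B\max_r|K_t(r)|. \tag{5.2}$$

Condition (5.1) says that the influence of an input grows at most linearly with its age and fades after time $\tau$. App. D.1 verifies it in two cases:

- It holds with $B=2$ for every nonnegative mixture of EMAs with constant coefficients, when $\delta$ and all retentions are at most $1-1/\tau$. The number of EMAs is arbitrary.
- It holds for Definition 2.2 with any $\nu\in(0,1]$.

Condition (5.2) excludes cooling by a huge initialization, which amounts to tuning a small LR to the horizon. For a fixed optimizer and initialization, it holds with $B$ independent of $T$. With constant coefficients and weight decay, it holds with $B=1$ once $T$ is large.

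Below, $c_\star>0$ depends only on $\sigma/G$. The constants $c$ and $n_0$ may also depend on $B$, or on $t_0$ in the case of Definition 2.2.

**Theorem 5.2 (Optimality of Two Timescales).** Every admissible optimizer with $n\ge n_0$ satisfies
$$\Pr\big(\mathcal E_T\ge c\,n^{-\gamma}\big)\ge c_\star, \tag{5.3}$$
with $\gamma=2/3$ at every isolated minimum and $\gamma=3/4$ in every straight valley.

For Definition 2.2, (5.3) holds with $\gamma=(1+\nu)/2$ at isolated minima when $\nu\le1/3$. It holds with $\gamma=1/2+\nu$ in straight valleys when $\nu\le1/4$.

For large $t_0$, the complement of $\mathcal G$ has probability below $c_\star/2$. All rates in Theorem 4.2 are therefore sharp.

The proof (App. D.2) compares two time ranges. If the error is much smaller than $1/N$, the gradient is too weak to cancel the noise of the last $N$ steps. Only a large radius can hide that noise. Older inputs must build this radius, and (5.1) limits their weight to about $n/N$ times that of the recent ones.

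### 5.2 One Timescale Does Not Improve the Rate

**Theorem 5.3 (Single-EMA Barrier).** Let $u_t=\beta u_{t-1}+(1-\beta)a_t$, with $u_{-1}=0$ and any $\beta\in[0,1)$. Set $\tau=1/(1-\max\{\beta,\delta\})$, and assume (5.2) and $n\ge n_0$. At every isolated minimum and in every straight valley, (5.3) holds with $\gamma=1/2$.

A long single EMA takes small steps, but it is also weakly damped. Noise builds up in slow oscillations around the minimum (App. D.3). The current gradient in Definition 2.2 damps these oscillations and leaves the outward push intact.

> **Takeaway.** The second timescale changes the exponent of the error. Further timescales can change only its constant.

## 6 Practical Consequences

Our theorems concern an idealized model, so the following comparisons with experiments are interpretations.

**Norm transplants.** Up to the optimal amplitude, the first term of (4.4) dominates, and it depends on the optimizer only through the radius. This agrees with the finding of Graldi et al. (2026a) that exchanging norm trajectories exchanges most of the advantage.

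**Choosing the memory.** The optimal amplitude grows as $n^{1/3}$ or $n^{1/4}$. At their peak LR, the runs of Graldi et al. have $\tau=12{,}500$, for which these powers are about $23$ and $11$. Their tuned amplitude is $12$, although our constants are not sharp enough to predict it. Theorem 5.2 is also consistent with the report of Pagliardini et al. (2025) that a third EMA brings no gain.

**Explicit decay.** On strongly convex problems, tuned steps of order $1/t$ classically give average error $O(\log T/T)$. Admissible memory remains polynomially short of this, so it can replace only part of LR decay.

## 7 Conclusion

Norm growth from a slow buffer lowers the average error from $n^{-1/2}$ to $n^{-2/3}$, and to $n^{-3/4}$ in a noisy valley. One EMA cannot produce this gain, and additional EMAs cannot improve it.

Several questions remain open. We do not treat Adam's coordinatewise preconditioner, and our upper bounds take the fast retention to be zero. Theorem 4.2 is local and concerns the average error, not the last iterate. Its upper bound covers curved valleys, but our lower bounds do not.

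## A Related Work

**Multi-Timescale Memory.** Adding the current gradient to an EMA is quasi-hyperbolic momentum (Ma and Yarats, 2019). Gitman et al. (2019) computed its stationary covariance on Euclidean quadratics, and Lucas et al. (2019) combined many EMAs. Morwani et al. (2025) connect AdEMAMix to accelerated SGD and remove its fast buffer. The schedules in Definition 2.2 have the form used by Ferbach et al. (2026), who choose the amplitude exponent from the data spectrum. Our exponents come from the norm dynamics.

**Norm Growth under Momentum.** Heo et al. (2021), Wan et al. (2021) and Kosson et al. (2024) study the norm and rotation under one buffer. Itin (2026) gives exact stationary balances for that case. The cooling mechanism analyzed here is due to Graldi et al. (2026a). Zhu et al. (2026) also analyze norm inflation by slow momentum and choose to suppress it. To our knowledge, neither a resulting improvement in rate nor a limit on it had been proved.

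**Convergence on Scale-Invariant Losses.** Arora et al. (2019) and Li et al. (2022) prove the square-root bounds quoted in Sec. 1 for raw-gradient SGD. Their results are both global and finite-time, whereas each of our upper bounds has one of these properties. Graldi et al. (2026b) bound the last iterate for prescribed rotational steps, assuming that the iterates remain in a convex cap.

**Tools.** Our energy adapts the usual Lyapunov functions for inertial systems with Hessian-driven damping (Alvarez et al., 2002). Theorem 5.2 was suggested by the limit on how quickly a stable feedback loop can lose gain with frequency (Bode, 1945). The proof of Theorem 5.3 localizes the classical virial and energy balances.

## B Geometric and Probabilistic Tools

### B.1 The Loss near a Minimum

Let $\pi\in\mathcal M$ be nearest to the unit vector $\hat x$. Write $\theta=\|\hat x-\pi\|$, $g=\nabla L(\hat x)$ and $\Delta=L(\hat x)-L^\star$. Since $\nabla L(\pi)=0$,
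$$g=\nabla^2L(\pi)(\hat x-\pi)+O(\theta^2).$$
By compactness, $\|g\|\le C\theta$ and $|\Delta|\le C\theta^2$ on the whole sphere. For small $\theta$ we also have $\langle g,\hat x-\pi\rangle=2\Delta+O(\theta^3)\ge\Delta$. After shrinking $\bar\theta$, this gives
$$\Delta\ge\mu\theta^2,\qquad\|g\|^2\ge\mu\Delta\qquad(\theta\le2\bar\theta). \tag{B.1}$$

The gradient vanishes on the cone over $\mathcal M$. Hence $\nabla^2L(\pi)$ annihilates $\pi$ and, in a valley, the tangent space at $\pi$. In a valley we may assume that $\Pi$ is smooth for $\theta\le2\bar\theta$. Its derivative $\mathrm D\Pi(\pi)[v]$ depends only on $\Pi(\pi)v$. Therefore
$$\|\Pi(\hat x)g\|+\|\mathrm D\Pi(\hat x)[g]\|\le C\theta^2\qquad(\theta\le2\bar\theta). \tag{B.2}$$

For an isolated minimum or a straight valley, let $P$ project onto the span of $\mathcal M$, and let $Q=I-P$. On the whole sphere,
$$\|Q\hat x\|\le\theta,\qquad\|Pg\|\le C\theta^2. \tag{B.3}$$
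At an isolated minimum, tangency gives $\|P\xi_t\|\le2G\theta_t$. In both cases we may thus assume $\mathbb E_t\|Q\xi_t\|^2\ge\sigma^2/2$ when $\theta_t\le\bar\theta$.

Finally, $F(x)=\|x\|(L(x)-L^\star)$ is homogeneous of degree one, with
$$\nabla F(x)=g+\Delta\hat x,\qquad\|\nabla^2F(x)\|\le C/\|x\|. \tag{B.4}$$

### B.2 Two Martingale Bounds

Let $M$ be a vector martingale started at zero, and let $\langle M\rangle$ be the sum of the conditional second moments of its increments. Stopping before this sum exceeds $v$ gives
$$\Pr\big(\|M\|\ge y,\ \langle M\rangle\le v\big)\le v/y^2. \tag{B.5}$$

**Lemma B.1 (Small-Ball Bound).** Let $\epsilon_i$ be martingale differences with $\|\epsilon_i\|\le2G$ and conditional second moments at least $\sigma^2/2$. Let $c_i$ be deterministic, let $S^2=\sum c_i^2>0$, and let $y$ be known at the start. Conditionally on the start,
$$\Pr\Big(\big\|y+\sum c_i\epsilon_i\big\|\ge\sigma S/2\Big)\ge2c_\star,$$
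where $c_\star>0$ depends only on $\sigma/G$.

*Proof.* The second moment is at least $\|y\|^2+\sigma^2S^2/2$. By Burkholder's inequality, the fourth moment is at most an absolute constant times $\|y\|^4+G^4S^4$. Apply the Paley–Zygmund inequality. ∎

We use this lemma for noise whose variance bound holds only near $\mathcal M$. At the other steps, we substitute an independent random sign times a fixed vector of length $\sigma$. The sum is unchanged when no such step occurs.

## C Proofs of the Cooling Rates

Throughout this appendix, $\eta=1$, $\chi=(1+\nu)/2$ and $\zeta=1/2-\nu/4$. Constants are independent of $t_0$ unless stated otherwise.

### C.1 The Outward Identity

*Proof of Lemma 4.1.* Expanding the updates and using $\langle x_t,a_t\rangle=0$ gives
$$J_{t+1}=b_t\varrho_tJ_t-b_t\langle p_t,a_t\rangle+\tfrac12k_t\|a_t\|^2, \tag{C.1}$$
$$\langle x_{t+1},p_{t+1}\rangle=\delta b_t\langle x_t,p_t\rangle+\|p_{t+1}\|^2-b_t\langle p_t,a_t\rangle+k_t\|a_t\|^2 .$$
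Subtraction proves (4.2). Since $D_0=0$, (4.1) implies $D_t\ge0$. Thus $\langle x_t,w_t\rangle=b_t\langle x_t,p_t\rangle\ge b_tD_t\ge0$, and
$$R_{t+1}^2\ge\delta^2R_t^2+2\delta b_tD_t .$$

For $u\in[t-\tau_t/2,t]$, both $\delta$ and $b_u$ are at least $1-4/\tau_t$. Their products over this range are therefore bounded below. Also $k_u\ge k_t$. By (4.2), every $D_v$ with $\max I_t<v<t$ is at least a constant times the sum in (4.3). There are at least $\tau_t/5$ such $v$, which proves (4.3). ∎

We record three consequences. First, the segment from $\delta x_t$ to $x_{t+1}$ has norm at least $\delta R_t$. Second, $J_t\le R_t\|p_t\|$ gives $\|p_t\|\le2k_{t-1}R_t$. Third, Azuma's inequality for $\sum_{I_t}\|a_u\|^2$ gives
$$\Pr\big(R_t<c_0\tau_t^{\chi}\big)\le e^{-c\tau_t}\qquad(t\ge t_0). \tag{C.2}$$
In Theorem 4.2 we have $R_0=t_0^\chi$. Since $R_t\ge\delta^tR_0$, (C.2) then holds for $t<t_0$ as well, after decreasing $c_0$.

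### C.2 Minima with Quadratic Growth

*Proof of Theorem 4.2, part 1.*

*Step 1 (an energy inequality).* Define
$$W_t=F(x_t)+J_t,\qquad H_t=\tfrac12\|g_t\|^2+J_t/\tau_t,\qquad Z_t=-\langle b_tp_t+(1+k_t)g_t,\ \xi_t\rangle .$$
Expand $F$ around $\delta x_t$ using (B.4), and add (C.1). The terms $b_t\langle p_t,g_t\rangle$ cancel, leaving
$$W_{t+1}\le\delta F(x_t)+b_t\varrho_tJ_t-\|g_t\|^2+|\Delta_t|\,\|p_t\|+Ck_t+C\|w_t\|^2/R_t+Z_t .$$

Let $t_*$ be the first time $t$ at which one of these conditions fails:

- (a) $R_t\ge c_0\tau_t^\chi$;
- (b) $\sum_{u=s}^{t-1}(Z_u-H_u/2)\le\tau_t^\zeta$ for all $s<t$;
- (c) $\theta_t\le\bar\theta$ and $\|p_t\|\le\mu/2$.

All three hold at $t=0$. For $t<t_*$, we have $\|w_t\|\le C$, and (B.1) gives $\Delta_t\|p_t\|\le\|g_t\|^2/2$. Hence
$$W_{t+1}\le W_t-H_t+C(k_t+1/R_t)+Z_t\qquad(t<t_*). \tag{C.3}$$
Each of these steps moves $\hat x_t$ by at most $Ct_0^{-\chi}\le\bar\theta$. So $\theta_t\le2\bar\theta$ and $F(x_t)\ge0$ for all $t\le t_*$.

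*Step 2 (conditions (a) and (b) rarely fail).* We have $Z_u^2\le C(\|p_u\|^2+\|g_u\|^2)\le C\alpha_uH_u$. Take $\lambda=c/\alpha_t$. Hoeffding's lemma gives $\mathbb E_u\exp\big(\lambda(Z_u-H_u/2)\big)\le1$ for all $u<t$.

Since $\zeta-\nu\ge1/12$, Markov's inequality and (C.2) show that (a) or (b) fails at time $t$ with probability at most $(t+1)\exp(-c\tau_t^{1/12})$. For large $t_0$, the sum of these bounds over $t\le\exp(\tau^{1/13})$ is at most $\exp(-t_0^{1/13})$. Let $\mathcal G$ be the event that no such failure occurs.

*Step 3 (condition (c) cannot fail alone).* For $u<t_*$, the bounded steps give $R_u\le R_0+C\min\{u,\tau\}\le C\tau_u$. Therefore $H_u\ge c(\Delta_u+W_u/\tau_u)$. Also $k_u\le2\tau_u^{-\chi}$, because $\nu\le1/3$.

If $s<t\le t_*$ and (b) holds at $t$, summing (C.3) yields
$$W_t+c\sum_{u=s}^{t-1}\Big(\Delta_u+\frac{W_u}{\tau_u}\Big)\le W_s+C\sum_{u=s}^{t-1}\tau_u^{-\chi}+\tau_t^\zeta. \tag{C.4}$$
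Let $s$ be the last index before $t$ with $W_s\le\tau_s^\zeta$, or $s=0$ if there is none. For $s<u<t$ we have $cW_u/\tau_u\ge C\tau_u^{-\chi}$, since $\zeta-1+\chi=\nu/4>0$ and $t_0$ is large. Thus
$$W_t\le W_0+3\tau_t^\zeta. \tag{C.5}$$

Suppose that (a) and (b) hold at $t=t_*$. Since $W_0\le Ct_0^\chi\theta_0^2$,
$$\mu\theta_t^2+\|p_t\|^2\le(1/R_t+2k_{t-1})W_t\le C\big(\theta_0^2+t_0^{\zeta-\chi}\big).$$
For small $\theta_0$ and large $t_0$, this implies (c), a contradiction. Hence $t_*>T$ on $\mathcal G$.

*Step 4 (sum the dissipation).* Sum (C.3) up to $\min\{T,t_*\}$ and take expectations:
$$T\,\mathbb E[\mathcal E_T\mathbf 1_{\mathcal G}]\le CW_0+C\sum_{t<T}\Big(k_t+\mathbb E\frac{\mathbf 1_{t<t_*}}{R_t}\Big). \tag{C.6}$$
Each summand is at most $C\tau_t^{-\chi}$, and $\sum_{t<T}\tau_t^{-\chi}\le CTn^{-\chi}$. Finally, $W_0/T\le Ct_0n^{-\chi}$. ∎

### C.3 Valleys

*Proof of Theorem 4.2, part 2.* Since $\nu\le1/4$, we have $k_t\le2\tau_t^{-1/2-\nu}$. By (C.6), it suffices to bound $\mathbb EX_t$ uniformly, where
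$$X_t=\mathbf 1_{t<t_*}\,\tau_t^{1/2+\nu}/R_t\le C\tau_t^{\nu/2}.$$
If $\tau_t<t_0^2$, then $X_t\le Ct_0$. So assume $\tau_t\ge t_0^2$, and write $k=k_t$ and $s=\min I_t$.

*Step 1 (blocks).* Fix an integer $1\le j\le\tau_t^{\nu/4}$ and let $\ell=\lfloor\tau_t/(5j)\rfloor$. The set $I_t$ contains $j$ consecutive blocks $[s',s'+\ell]$. For a small constant $\varepsilon$, put
$$A=\varepsilon\min\{k^2\ell^2,\ k\sqrt\ell\,R_s\}.$$
Call a block *quiet* if $s'+\ell<t_*$ and $\sum_{u=s'+1}^{s'+\ell}\|p_u\|^2\le A$.

On a quiet block, $k_u\asymp k$ and $R_u\ge cR_s\ge c\tau_t^\chi$. We also have $W_0\le C\tau_t^\zeta$ and $1-\chi<\zeta$. Hence (C.4) and (C.5) give
$$\sum_{u=s'}^{s'+\ell-1}\big(\theta_u^2+1/R_u\big)\le C\tau_t^\zeta\le C\tau_t^{-\nu/8}\sqrt\ell. \tag{C.7}$$

*Step 2 (a quiet block must cancel the noise along the valley).* Let $\phi_u\in[0,1]$ be a tent function on the block that vanishes at both ends, has increments $O(1/\ell)$, and satisfies $\sum\phi_u^2\ge c\ell$. Write $\Pi_u=\Pi(x_u)$. Since $k_ua_u=b_up_u-p_{u+1}$, summation by parts gives
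$$\sum\phi_uk_u\Pi_ua_u=\sum(\phi_ub_u-\phi_{u-1})\Pi_up_u+\sum\phi_u(\Pi_{u+1}-\Pi_u)p_{u+1}.$$
On a quiet block, the first sum on the right has norm at most $C\sqrt{A/\ell}\le C\sqrt\varepsilon\,k\sqrt\ell$.

For $u<t_*$, scale invariance of $\Pi$ gives
$$\Pi_{u+1}-\Pi_u=\frac{\mathrm D\Pi(\hat x_u)[w_u]}{\delta R_u}+O(R_u^{-2}),\qquad w_u=b_up_u-(1+k_u)(g_u+\xi_u).$$
Use (B.2), $p_{u+1}=b_up_u+O(k)$ and $\|p_u\|\le CkR_u$. This gives
$$(\Pi_{u+1}-\Pi_u)p_{u+1}=Y_u+O\big(\|p_u\|^2/R_u+k\theta_u^2+k/R_u\big),$$
where
$$Y_u=-\frac{(1+k_u)b_u}{\delta R_u}\,\mathrm D\Pi(\hat x_u)[\xi_u]\,p_u .$$
Setting $Y_u=0$ for $u\ge t_*$ makes $Y_u$ a martingale difference. By (B.2) and (C.7), every quiet block satisfies
$$\Big\|\sum\phi_uk_u\Pi_u\xi_u\Big\|\le C\big(\sqrt\varepsilon+\tau_t^{-\nu/8}\big)k\sqrt\ell+\Big\|\sum\phi_uY_u\Big\|. \tag{C.8}$$

Condition on the history at $s'$. On a quiet block, the last martingale has predictable variation at most $CA/R_s^2\le C\varepsilon\tau_t^{-\nu}k^2\ell$. By (B.5), the probability that the block is quiet and this martingale exceeds $\sqrt\varepsilon\,k\sqrt\ell$ is at most $C\tau_t^{-\nu}$.

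By Lemma B.1, the noise sum on the left of (C.8) is at least $ck\sqrt\ell$ with probability $2c_\star$. Choose $\varepsilon$ small and $t_0$ large. Then each block is quiet with conditional probability at most $1-c_\star$.

*Step 3 (a recursion for the radius).* If $t<t_*$ and some block is not quiet, (4.3) gives $R_t^2\ge c\tau_tA$. Since $\tau_s\asymp\tau_t$, this reads $X_t^2\le C\max\{j^2,\sqrt j\,X_s\}$. Given the history at $s$, we conclude that
$$X_t\le Cj\big(1+\sqrt{X_s}\big)\quad\text{except with probability }(1-c_\star)^j .$$
Sum these tail bounds over $j$, and use $X_t\le C\tau_t^{\nu/2}$ beyond the largest $j$. Jensen's inequality gives
$$\mathbb EX_t\le C\big(1+\sqrt{\mathbb EX_s}\big).$$
Induction on $t$ now bounds $\mathbb EX_t$ by a constant depending on $t_0$. ∎

### C.4 The Global Bound

*Proof of Theorem 4.3.* For large $t$, the coefficients are constant, with $b_t=\varrho_t=\beta=1-2/\tau$ and $k_t=k$. Since $\|p_t\|\le\tau^\nu G$, we also have $R_t\le C\tau^2$ after a deterministic time. Hence $\omega_t\ge c\tau^{-2}$.

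Let $V_t=L(x_t)-\min L+J_t/R_t$. Lemma 4.1 gives $0\le V_t\le C\tau$. Expand $L$ around $\delta x_t$ using $\|\nabla^2L(x)\|\le C/\|x\|^2$. Then use (C.1), $R_{t+1}\ge\delta R_t$ and $\beta\le\delta$:
$$\mathbb E_tV_{t+1}-V_t\le\frac1{R_t}\Big[-\|g_t\|^2-\frac{2J_t}\tau+Ck+\frac{C(kJ_t+1)}{R_t}\Big].$$

If $R_t\ge c_0\tau^\chi$, then $Ck/R_t\le2/\tau$ for large $\tau$, and $\omega_t\le1/R_t\le C\omega_t$. By (C.2), the other case has probability at most $e^{-c\tau}$. Therefore
$$\mathbb E\,\omega_t\|g_t\|^2\le\mathbb E(V_t-V_{t+1})+C\tau^{-\chi}\,\mathbb E\omega_t+C\tau e^{-c\tau}.$$
The last term is at most $C\tau^{-\chi}\mathbb E\omega_t$. Sum over $t$ and let $T\to\infty$. ∎

## D Proofs of the Lower Bounds

### D.1 Admissibility

For one EMA with retention $\beta$, let $\rho=\max\{\beta,\delta\}$ and $\rho'=\min\{\beta,\delta\}$. Up to a constant factor,
$$K(r)=\sum_{j<r}\beta^j\delta^{r-1-j}=\rho^{r-1}\sum_{j<r}(\rho'/\rho)^j. \tag{D.1}$$
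Thus $K(r)/(r\rho^r)$ is nonincreasing. If $\rho\le1-1/\tau$, this gives (5.1) with $B=2$. Nonnegative sums preserve the inequality.

For Definition 2.2 with $\eta=1$, put $i=t-r$. Then
$$K_t(r)=\delta^{r-1}+\sum_{u=i}^{t-1}\delta^{t-1-u}k_u\,\varrho_{i+1}\cdots\varrho_u .$$
The sequence $k_u$ is nonincreasing, so its average over $[t-r,t)$ is at most its average over $[0,t)$. The latter is at most $Ck_t$. By (4.1),
$$K_t(r)\le Ce^{-r/\tau}(1+k_tr),\qquad K_t(\ell)\ge c(1+k_t\ell)\quad\text{for }\ell\le\tfrac12\min\{t,\tau\}. \tag{D.2}$$
This proves (5.1). For the LR of Theorem 4.2, (5.2) holds with $B=t_0$. For any other LR, it holds with $B=\|x_0\|/\eta$.

### D.2 Any Number of Timescales

*Proof of Theorem 5.2.* Suppose that (5.3) fails for every $c$ and $n_0$. Put $N=\lfloor n^\gamma\rfloor$. There is then a sequence of runs with $n\to\infty$, and numbers $\varepsilon=o(1/N)$, such that
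$$\mathcal A=\{\mathcal E_T\le\varepsilon\}\quad\text{has probability at least }1-c_\star .$$
We write $X=O_P(y)$ if $X\mathbf 1_{\mathcal A}/y$ is bounded in probability along the sequence. We write $X=o_P(y)$ if it tends to zero in probability.

*Step 1 (a typical time).* Draw an integer $t$ uniformly from $[T/2,2T/3]$, independently of the run. For deterministic $c_j\ge0$, averaging over $t$ and applying Markov's inequality gives
$$\sum_jc_j\theta_{t+j}^2=O_P\Big(\varepsilon\sum_jc_j\Big), \tag{D.3}$$
where indices outside $[0,T)$ are omitted on the left. All martingale bounds below are applied conditionally on $t$.

*Step 2 (recent noise forces a large radius).* Let $S_t^2=\sum_{r\le N}K_t(r)^2$, which is positive by admissibility. For a vector $y$ known at time $t-N$,
$$Qx_t=y-\sum_{r\le N}K_t(r)Q\xi_{t-r}-\sum_{r\le N}K_t(r)Qg_{t-r}.$$
By (D.3), $\sum_{r\le N}\theta_{t-r}^2=o_P(1)$. The last sum is therefore $o_P(S_t)$ by Cauchy–Schwarz. On $\mathcal A$, the probability that any of these $\theta_{t-r}$ exceeds $\bar\theta$ also tends to zero.

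Lemma B.1 now shows that $\mathcal B=\mathcal A\cap\{\|Qx_t\|\ge\sigma S_t/4\}$ has probability at least $c_\star-o(1)$. By (B.3),
$$S_t\sqrt N/R_t\le C\theta_t\sqrt N=o_P(1)\qquad\text{on }\mathcal B. \tag{D.4}$$

*Step 3 (old inputs limit the radius).* Suppose that for all times $t'\in[T/2,T)$,
$$|K_{t'}(r)|\le C\Lambda\,e^{-r/(2\tau)}S_{t'}/\sqrt N\qquad(N<r\le t'), \tag{D.5}$$
where $\Lambda$ is deterministic. We bound the contributions to $Px_t$ using (B.3), (B.5), (D.3) and $\sum_{r\le T}e^{-r/(2\tau)}\le Cn$.

- The last $N$ inputs contribute $O_P(S_t)$.
- By (5.2), the initialization contributes $O(S_t+\Lambda S_t/\sqrt N)$.
- The older gradients contribute $O_P(n\varepsilon)\,\Lambda S_t/\sqrt N$.
- The older noise contributes $O_P(\sqrt n)\,\Lambda S_t/\sqrt N$. At an isolated minimum, $\|P\xi_u\|\le2G\theta_u$ improves $\sqrt n$ to $\sqrt{n\varepsilon}$.

We have $R_t\le2\|Px_t\|$ when $\theta_t\le1/2$, and $N\ge c\sqrt n$. Hence
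$$R_t=O_P\Big(S_t+\frac{\Lambda\Gamma S_t}{\sqrt N}\Big),\qquad\Gamma=\begin{cases}n/N&\text{at an isolated minimum,}\\ \sqrt n&\text{in a straight valley.}\end{cases} \tag{D.6}$$
The same bound holds at time $t+j$ for any deterministic $0\le j\le T/4$. If $\Lambda\Gamma=O(N)$, then (D.6) contradicts (D.4).

*Step 4 (the exponents).* Multiply (5.1) by $\ell$, square, and sum over $\ell\le N$. For $r>N$ this gives
$$|K_t(r)|\le CN^{-3/2}\,r\,e^{-r/\tau}S_t .$$
Since $re^{-r/(2\tau)}\le Cn$ for $r\le T$, (D.5) holds with $\Lambda=n/N$. The condition $\Lambda\Gamma=O(N)$ then holds for $\gamma=2/3$ at an isolated minimum, and for $\gamma=3/4$ in a straight valley.

For Definition 2.2, (D.2) gives $S_t\ge c\sqrt N$ and (D.5) with $\Lambda=n^\nu$. The condition then holds for $\gamma=(1+\nu)/2$ and $\gamma=1/2+\nu$, respectively. ∎

### D.3 One Timescale

*Proof of Theorem 5.3.* Suppose that the theorem fails, and use the setup of App. D.2 with $\gamma=1/2$. Rescale so that $\eta(1-\beta)=1$. The dynamics become
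$$p_0=0,\qquad p_{u+1}=\beta p_u-a_u,\qquad x_{u+1}=\delta x_u+p_{u+1}.$$

*Step 1 (reduction to weak damping).* Let $h=\min\{T,1/(1-\rho')\}\le n$. From (D.1), for $r\le T$,
$$K(r)\le\rho^{(r-1)/2}\sum_{j<r}\rho'^{\,j/2}\le Che^{-r/(2\tau)},$$
and $K(r)\asymp\min\{r,h\}$ for $r\le n$. Thus $S_t\asymp\sqrt N\min\{N,h\}$, and (D.5) holds with $\Lambda=\max\{1,h/N\}$.

If $h\le N$ along a subsequence, App. D.2 already gives a contradiction. So assume $h>N$, and set $\ell=\lfloor h/20\rfloor$. Then $\beta,\delta\ge1-1/h$. Equations (D.6) and (D.4) give
$$R_{t+5\ell}=O_P(h\sqrt n),\qquad\text{and}\qquad n/R_t=o_P(1)\ \text{ on }\mathcal B. \tag{D.7}$$

*Step 2 (bounds on a window).* Let $v_u=\langle\hat x_u,p_u\rangle$. Convexity of the norm gives $\langle\hat x_{u+1}-\hat x_u,\,x_{u+1}-\delta x_u\rangle\ge0$. By tangency and induction,
$$v_{u+1}\ge\beta v_u\ge0,\qquad R_{u+1}\ge\delta R_u+\beta v_u .$$
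Let $I=[t-1,t+5\ell]$ and $I'=[t+\ell,t+4\ell]$. It follows that
$$\max_IR_u=O_P(h\sqrt n),\qquad\min_{I'}R_{u-1}\ge cR_t,\qquad\max_{I'}v_u\le CR_{t+5\ell}/h=O_P(\sqrt n).$$

For $u\in I'$, we have $\|Pp_u\|\le C\|\sum_{i<u}\beta^{t+5\ell-i}Pa_i\|$. Use (B.3) and (D.3) for the gradients, and Doob's inequality for the noise. This gives
$$\max_{I'}\|Pp_u\|=O_P(n\varepsilon+\sqrt n)=O_P(\sqrt n).$$

Write $y_u=Qx_u$, $q_u=Qp_u$ and $F_u=F(x_u)$. By (D.3), $\sum_I\theta_u^2=o_P(h/\sqrt n)$. Since $h>N$, we obtain
$$\sum_I\|y_u\|^2=o_P(h^4),\qquad\sum_I\big(\|y_u\|\|g_u\|+|F_u|\big)=o_P(h^2). \tag{D.8}$$

*Step 3 (the transverse velocity is small).* The updates imply
$$\|q_u\|^2=\langle y_u,q_u\rangle-\delta\beta\langle y_{u-1},q_{u-1}\rangle+\delta\langle y_{u-1},a_{u-1}\rangle .$$
Let $\psi_u$ equal one on $I'$, vanish outside $(t,t+5\ell)$, and be linear in between. Then
$$\sum\psi_u^2\|q_u\|^2=\sum(\psi_u^2-\delta\beta\psi_{u+1}^2)\langle y_u,q_u\rangle+\delta\sum\psi_{u+1}^2\langle y_u,a_u\rangle .$$
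The coefficient in the first sum on the right is $O(\psi_u/h+1/h^2)$, and $\|q_u\|\le\|y_u\|+\|y_{u-1}\|$. By Young's inequality, that sum is at most
$$\tfrac12\sum\psi_u^2\|q_u\|^2+Ch^{-2}\sum_I\|y_u\|^2 .$$
The second sum is $o_P(h^2)$ by (D.8) and (B.5). Therefore
$$\sum_{I'}\|q_u\|^2=o_P(h^2). \tag{D.9}$$

*Step 4 (the injected energy cannot be absorbed).* Let $\phi_u$ equal one on $[t+2\ell,t+3\ell]$, vanish outside the interior of $I'$, and be linear in between. Squaring $q_{u+1}=\beta q_u-Qa_u$ gives
$$\sum\phi_u\|Qa_u\|^2=\sum(\phi_{u-1}-\beta^2\phi_u)\|q_u\|^2+2\beta\sum\phi_u\langle q_u,\xi_u\rangle+2\beta\sum\phi_u\langle q_u,g_u\rangle. \tag{D.10}$$

We have $\mathbb E_u\|Qa_u\|^2\ge\frac12\sigma^2(1-\theta_u^2/\bar\theta^2)$. So the left side is at least $\sigma^2\ell/2-o_P(h)$. The first two sums on the right are $o_P(h)$, by (D.9) and (B.5).

For the third sum, expand $F$ along the segment from $x_u$ to $\delta x_{u-1}$. This segment has norm at least $\delta R_{u-1}$, because $v_{u-1}\ge0$. By (B.3) and (B.4),
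$$\langle q_u,g_u\rangle=F_u-\delta F_{u-1}+O\big(\theta_u^2(\|Pp_u\|+v_u)\big)+O\big(\|p_u\|^2/R_{u-1}\big).$$
We sum each part against $\phi_u$.

- The $F$ terms give $O(1/h)\sum_I|F_u|=o_P(h)$, by summation by parts.
- The first error gives $o_P(h/\sqrt n)\,O_P(\sqrt n)=o_P(h)$.
- The second error gives $O_P(hn)/R_t$, which is $o_P(h)$ on $\mathcal B$ by (D.7).

On $\mathcal B$, (D.10) therefore gives $\sigma^2\ell/2\le o_P(h)$. This is impossible, since $\ell\asymp h$ and $\Pr(\mathcal B)\ge c_\star-o(1)$. ∎
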